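# Exact Minimax Error of Passive Stochastic Gradient Algorithms in High Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive stochastic gradient algorithm minimizes a cost using gradients evaluated at points that it did not choose. Krishnamurthy and Yin proposed a multi-kernel algorithm for such problems in high dimensions. This paper determines how far it can be improved. For smooth strongly convex costs and every log-concave sampling density, we prove a lower bound for all estimators, and we show that a corrected multi-kernel algorithm attains it. With $n=e^{\Theta(N)}$ gradients in dimension $N$, condition number $\kappa$, and a minimizer in a ball of radius $R$, the minimax error under the best sampling design is
$$R\Big(1+\frac{4\kappa}{(\kappa-1)^2}\,n^{2/N}\Big)^{-1/2}+o(1).$$
We also obtain exact limits for normal sampling densities, for mis-specified gradient algorithms, and for costs that are only convex.

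*Keywords.* passive stochastic approximation, multi-kernel algorithm, minimax lower bound, exact constant, Moreau envelope, mis-specified gradient

## I. Introduction

Suppose an observer records $n$ pairs $(\theta_k,\hat g_k)$, where
$$\hat g_k=\nabla C(\theta_k)+\xi_k,\qquad \theta_k\sim\pi. \tag{1}$$
Here $C$ is an unknown cost on $\mathbb R^N$, $\xi_k$ is noise, and the observer has no influence on the points $\theta_k$. When $N$ is large, how accurately can any procedure locate the minimizer $\theta^*$ of $C$?

Krishnamurthy and Yin [1] split the data into batches of size $L$ and proposed the *multi-kernel* algorithm
$$\alpha_{k+1}=\alpha_k-\varepsilon\sum_{i=1}^L\gamma_{k,i}\,\hat g_{k,i},\qquad 
\gamma_{k,i}=\frac{K_\mu(\theta_{k,i}-\alpha_k)}{\sum_{l=1}^LK_\mu(\theta_{k,l}-\alpha_k)}, \tag{2}$$
where $K_\mu$ is a kernel of width $\mu$. Their motivation was the poor behavior of classical passive algorithms in high dimensions. Their limit theorems fix the cost and the dimension and let $L\to\infty$. They leave open what (2), or any competitor, can achieve as $N$ grows.

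### Main Idea: A Sharp Lower Bound and a Corrected Multi-kernel Algorithm

Let the curvature of $C$ lie between $m$ and $M$, where $0<m<M$, and let $|\theta^*|\le R$. Define
$$\kappa=\frac Mm,\qquad q=\frac{\kappa-1}{\kappa+1},\qquad \Gamma=\frac{q}{\sqrt{1-q^2}}=\frac{\kappa-1}{2\sqrt\kappa},\qquad h=\frac{2mM}{m+M}. \tag{3}$$
Write $B(c,D)$ for the closed Euclidean ball with center $c$ and radius $D$. For a target error $0<r\le R$, set
$$p(r)=\min_{|c|^2\le R^2-r^2}\ \pi\big(B(c,r/\Gamma)\big). \tag{4}$$

*Our main result is that about $1/p(r)$ samples are necessary and sufficient for error $r$.* The constant $\Gamma$ matters, because in high dimensions a small relative change in the radius can change $p(r)$ by an exponential factor.

The matching algorithm adds one term and one projection to (2):
$$\boxed{\ \alpha_{k+1}=\Pi_b\Big[\alpha_k-\varepsilon\sum_{i=1}^L\gamma_{k,i}\big(\hat g_{k,i}+h\,(\alpha_k-\theta_{k,i})\big)\Big].\ } \tag{5}$$
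Here $\mu=r/\Gamma$, and $\Pi_b$ is the projection onto $B(0,b)$ with $b=\sqrt{R^2-r^2}$.

Now allow the best possible placement of the $n$ points, fixed before any gradient is seen. If $N\to\infty$ and $n^{1/N}\to\omega\in(1,\infty)$, the minimax root mean square error converges to
$$\boxed{\ \frac{R}{\sqrt{1+\omega^2/\Gamma^2}}.\ } \tag{6}$$

### Discussion

(i) Formula (6) gives the exact base in the curse of dimensionality. For $\kappa=9$, halving the initial error $R$ takes $(4/\sqrt3)^{N+o(N)}\approx2.31^N$ passive gradients, even without noise. Gradient descent does it with four exact gradients.

(ii) The algorithm of [1] leaves little room for improvement. With a truncated kernel and a projection, update (2) comes within a factor $(\kappa+1)/(\kappa-1)$ of the optimal error. The extra term in (5) removes this factor from the guarantee.

(iii) The noise level does not appear in (6). In this regime the error is caused by the locations of the samples, and variance reduction cannot lower it.

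### Examples and Earlier Work

Our lower bound covers the normal and logistic sampling densities used in [1]. It also extends to the mis-specified model of [1, Sec. V], in which the algorithm makes requests and the agent perturbs them.

Passive stochastic approximation was studied by Härdle and Nixdorf [2]. Optimal rates were found by Nazin, Polyak and Tsybakov [3], [4] and by Tsybakov [5]. For noisy function values, see Akhavan, Gogolashvili and Tsybakov [6] and the one-round lower bound of Loginov et al. [7]. These results identify the optimal power of $n$ in fixed dimension. When $n=e^{O(N)}$, that power of $n$ is of constant order, so it does not tell us whether the data reduce the error at all. Balkanski and Singer [8] proved that optimizing a convex function from samples can require exponentially many of them. We know of no earlier determination of the base of the exponential.

Exact constants are known for *active* noise-free methods that make fewer queries than the dimension; see Drori [9], [10] and Drori and Taylor [11]. As $\omega\downarrow1$, (6) becomes the one-query value $qR$ of [11]. We borrow from these papers the idea of building extremal smooth costs as envelopes. Their costs must agree along a short sequence of queries, whereas ours must agree at exponentially many points.

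### Organization

Sec. II explains (4) informally. Sec. III proves the lower bound, and Sec. IV analyzes (5). Sec. V derives the exact limits, including (6). Secs. VI and VII treat mis-specified gradients and costs without strong convexity.

## II. Informal Analysis of the Minimax Error

Let $\theta^+=\theta-2\nabla C(\theta)/(m+M)$. This gradient step shrinks the distance to $\theta^*$ by the factor $q$. So one exact gradient tells us that $Q(\theta^*)\le0$, where
$$Q(z)=|z-\theta^+|^2-q^2|z-\theta|^2. \tag{7}$$
The set $\{Q\le0\}$ is a ball centered at $\theta-\nabla C(\theta)/h$. Algorithm (5) moves toward a weighted average of these centers.

Suppose several candidate minimizers are consistent with the data, with mean $c$ and root mean square spread $r$. Averaging $Q\le0$ over the candidates gives $(1-q^2)r^2\le q^2|c-\theta|^2$. Hence no sample is closer to $c$ than $r/\Gamma$. Averaging $|z|^2\le R^2$ gives $|c|^2\le R^2-r^2$. These are the two conditions in (4).

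The difficulty is to show that nothing is lost in this argument. We construct $J$ costs with minimizers $c+re_1,\dots,c+re_J$, where the $e_j$ are orthonormal. The costs coincide outside a tube of radius $r/\Gamma$ around a $J$-dimensional plane through $c$. For $J\ll N$, a suitably placed tube is not much easier to hit than a ball of the same radius. Testing two of the costs would give only the bound $r/\sqrt2$. Using all of them gives $r\sqrt{1-1/J}$.

## III. Lower Bound for Passive Algorithms

### Assumptions

**(A1)** $C$ is differentiable, both $C-\frac m2|\cdot|^2$ and $\frac M2|\cdot|^2-C$ are convex, and $C$ has a minimizer $\theta^*\in B(0,R)$.

**(A2)** The $\theta_k$ are i.i.d. with density $\pi$. The $\xi_k$ are i.i.d. $\mathbf N(0,\sigma^2I)$ with $\sigma\ge0$, independent of the points.

**(A3)** The density $\pi$ is log-concave.

The minimax error is
$$\mathcal E_n(\pi)=\inf_{\hat\theta}\ \sup_{C}\ \big(\mathbb E|\hat\theta-\theta^*|^2\big)^{1/2}.$$
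The supremum is over (A1). The infimum is over all estimators based on (1), which may be randomized and may use $m,M,R,\sigma,\pi$.

*Discussion of Assumptions.* (A3) is needed only for Theorem 1. The upper bounds do not use normality of the noise, only $\mathbb E\xi_k=0$ and $\mathbb E|\xi_k|^2\le N\sigma^2$. For twice differentiable costs, the convexity conditions in (A1) mean $mI\preceq\nabla^2C\preceq MI$. Consequently, for $m\le t\le M$,
$$\theta\mapsto\nabla C(\theta)-t\theta\quad\text{is Lipschitz with constant }\max\{M-t,\ t-m\}. \tag{8}$$
Mollification extends (8) to all costs in (A1).

### A. Main Result

**Theorem 1.** *Let $J\ge2$ be an integer and $0<\eta<1$. There is $A=A(\kappa,J,\eta)>0$ with the following property. If (A1)–(A3) hold, $N\ge J+2$, $0<r\le R$ and*
$$n\,p(r)\le A\Big(1+\frac{\sigma^2}{mMr^2}\Big), \tag{9}$$
*then $\mathcal E_n(\pi)\ge(1-\eta)\sqrt{1-1/J}\;r$. This remains true if only $C^\infty$ costs are allowed.*

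The constant $A$ depends on neither the dimension nor the sampling density.

*Outline of Proof.* Lemma 2 constructs the extremal costs. Lemma 3 smooths them and confines their differences to a bounded tube. Log-concavity then lets us place the tube where it has mass $O(p(r))$.

### B. Construction of Extremal Costs

Write $\theta=(x,y)\in\mathbb R^J\times\mathbb R^{N-J}$, and let $e_1,\dots,e_J$ be the coordinate vectors of the $x$-space. For $0<\lambda\le a$, put $\ell=a^2/\lambda$ and
$$\Omega=\{(x,y):\ x_1,\dots,x_J\ge0,\ |x|\le\ell,\ |y|\le a\}.$$
Let $\phi_0=0$ and $\phi_j(x,y)=\max\{a(|y|-a),\,-\lambda x_j\}$ for $1\le j\le J$. Define
$$\Phi_j(\theta)=\min_{u\in\Omega}\Big[\phi_j(u)+\tfrac12|\theta-u|^2\Big],\qquad 0\le j\le J, \tag{10}$$
and let $u_j=u_j(\theta)$ be the minimizing point. Each $\Phi_j$ is the Moreau envelope of a closed convex function. Hence it is convex, and its gradient $\theta-u_j(\theta)$ is 1-Lipschitz [12].

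**Lemma 2.** *For $1\le j\le J$:*

*(a) $\Phi_j(x,y)=\Phi_0(x,y)$ whenever $|y|\ge2a$.*

*(b) $-a^2\le\Phi_j-\Phi_0\le0$ and $|\nabla\Phi_j-\nabla\Phi_0|\le a$ everywhere.*

*(c) For $0\le t\le\ell-\lambda$, we have $\nabla\Phi_j(te_j)=-\lambda e_j$ and $\Phi_j(te_j)=-\lambda t-\lambda^2/2$.*

*(d) $\min\Phi_j=\Phi_j(\ell e_j)=-a^2$.*

*Proof.* (a) Replace $\phi_j$ in (10) by its minorant $a(|y|-a)$. The minimization then separates over the two blocks. The first block of the minimizer equals that of $u_0$. The second is $sy/|y|$, where $s\in[0,a]$ minimizes $a(s-a)+\frac12(|y|-s)^2$. The derivative $a+s-|y|$ is nonpositive, so $s=a$. Thus the minimizer is $u_0$. At $u_0$ both $\phi_j$ and the minorant vanish, which proves (a).

(b) The first claim holds because $-a^2\le\phi_j\le0$ on $\Omega$. The objectives in (10) are 1-strongly convex, so each exceeds its minimum by at least $\frac12|u_j-u_0|^2$ at the minimizer of the other. Adding the two inequalities gives $|u_j-u_0|^2\le\phi_j(u_0)-\phi_j(u_j)\le a^2$.

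(c) Use the other minorant, $-\lambda x_j$. The unconstrained minimizer is $(t+\lambda)e_j$. Since $t+\lambda\le\ell$, this point lies in $\Omega$, and $\phi_j$ equals the minorant there. So it is $u_j$, and (c) follows.

(d) We have $\Phi_j\ge-a^2$ and $\Phi_j(\ell e_j)\le\phi_j(\ell e_j)=-a^2$. ∎

Now take $a=D/2$ and $\lambda=a/\sqrt\kappa$, and define
$$C_j^\circ(\theta)=\tfrac m2|\theta|^2+(M-m)\Phi_j(\theta). \tag{11}$$
These costs have curvature between $m$ and $M$, and they coincide on $\{|y|\ge D\}$. Moreover $\ell-\lambda=\Gamma D$ and $m\Gamma D=(M-m)\lambda$. So by Lemma 2(c), *the minimizer of $C_j^\circ$ is exactly $\Gamma De_j$* for $j\ge1$.

**Lemma 3.** *For $0<\delta<1/4$ there is $T=T(\kappa,\delta)$ such that the following holds. Given $r>0$ and $D=r/\Gamma$, there are $C^\infty$ costs $C_0,\dots,C_J$ with $mI\preceq\nabla^2C_j\preceq MI$ such that, for $j\ge1$:*

*(a) The minimizer $z_j$ of $C_j$ lies in the $x$-space, $|z_j|\le r$, and $|z_j-re_j|\le4\delta r$.*

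*(b) $C_j=C_0$ outside the tube $S=\{|x|\le TD,\ |y|\le(1-\delta)D\}$.*

*(c) $|\nabla C_j-\nabla C_0|\le(M-m)D=2r\sqrt{mM}$.*

*Proof.* By the scaling $C\mapsto D^2C(\cdot/D)$, assume $D=1$ and $r=\Gamma$. Put $m'=m+\tau(M-m)$ and $M'=M-\tau(M-m)$. Choose $\tau\in(0,1/2)$ so small that the constant $\Gamma'$ associated with $M'/m'$ satisfies $\Gamma'\ge(1-\delta)\Gamma$.

Use (10) with $2a=1-2\delta$ and $\lambda=a\sqrt{m'/M'}$. Let $\Psi_j$ be the convolution of $\Phi_j$ with a smooth radial probability density supported in $B(0,\rho)$, where $\rho=\delta\min\{1,\Gamma/\kappa\}$. Set
$$F_j=\tfrac{m'}2|\cdot|^2+(M'-m')\Psi_j.$$
Before smoothing, the minimizer is $(1-2\delta)\Gamma'e_j$. Smoothing changes the gradient by at most $M\rho$, so it moves the minimizer by at most $\kappa\rho\le\delta\Gamma$. Also $F_j$ is even in $y$. Its minimizer $z_j$ therefore satisfies (a), with $|z_j|<\Gamma$.

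By Lemma 2, $F_j-F_0$ vanishes for $|y|\ge1-\delta$, and
$$|F_j-F_0|\le\tfrac14(M-m),\qquad|\nabla F_j-\nabla F_0|\le\tfrac12(M-m).$$

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Let $\chi(x,y)=\chi_0(|x|/T)$. Choose $T\ge2\Gamma$ so large that $|\nabla\chi|+\|\nabla^2\chi\|\le\tau$. Define $C_j=F_0+\chi\,(F_j-F_0)$.

The Hessian of $C_j$ differs from $(1-\chi)\nabla^2F_0+\chi\nabla^2F_j$ by a matrix of norm at most $\tau(M-m)$. So it lies between $mI$ and $MI$. Since $C_j=F_j$ near $z_j$, the minimizer is unchanged. Properties (b) and (c) follow from the bounds on $F_j-F_0$. ∎

### C. Proof of Theorem 1

Let $\delta=\eta/9$ and $D=r/\Gamma$.

*Step 1. Placing the tube.* The function $\psi(z)=\pi(B(z,D))$ is continuous. It is log-concave, because convolution preserves log-concavity [13]. Let $c$ attain the minimum in (4). The set $\{\psi>\psi(c)\}$ is open and convex and does not contain $c$. Hence there is a unit vector $v$ such that $\psi\le p(r)$ on the hyperplane $c+v^\perp$.

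Since $N\ge J+2$, there is a $J$-dimensional subspace $\mathcal X$ orthogonal to both $v$ and $c$. Apply Lemma 3 in coordinates with origin $c$ and $x$-space $\mathcal X$. The costs $C_1,\dots,C_J$ satisfy (A1), because $|c+z_j|^2=|c|^2+|z_j|^2\le R^2$.

A $J$-dimensional ball of radius $TD$ has a $\delta D$-net with at most $H=(1+2T/\delta)^J$ points. So $S$ is covered by at most $H$ balls of radius $D$ centered on $c+\mathcal X$. Therefore $\pi(S)\le Hp(r)$.

*Step 2. Comparing the data.* Let $P_j$ be the law of the data under $C_j$, and let $d_j$ be the total variation distance between $P_j$ and $P_0$. With the same points and noise, the two datasets agree unless a point falls in $S$. So $d_j^2\le d_j\le nHp(r)$. If $\sigma>0$, Pinsker's inequality and Lemma 3(c) also give
$$d_j^2\le\tfrac12\,\mathrm{KL}(P_0\|P_j)\le nHp(r)\,\frac{mMr^2}{\sigma^2}.$$
Together these give $d_j^2\,(1+\sigma^2/(mMr^2))\le2nHp(r)$. With $A=\delta^4/(2H)$, condition (9) yields $d_j\le\delta^2$.

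*Step 3. Bounding the error.* Work in the coordinates centered at $c$. Projecting onto $B(0,r)$ does not increase the distance to any $z_j$, so we may assume $|\hat\theta|\le r$. For every $z\in\mathbb R^N$,
$$\frac1J\sum_{j=1}^J|z-re_j|^2\ge\Big(1-\frac1J\Big)r^2, \tag{12}$$
since the left side is smallest at the centroid. Take $z=\hat\theta$ and integrate under $P_0$. Each term lies in $[0,4r^2]$, so replacing $P_0$ by $P_j$ in the $j$th term loses at most $4\delta^2r^2$. Thus, for some $j$,
$$\big(\mathbb E_j|\hat\theta-re_j|^2\big)^{1/2}\ge\big(\sqrt{1-1/J}-2\delta\big)r.$$
Replacing $re_j$ by $z_j$ loses at most $4\delta r$. Finally, $6\delta\le\eta\sqrt{1-1/J}$. ∎

## IV. Convergence Rate of the Corrected Multi-kernel Algorithm

### A. Main Result

Let $K_\mu$ be positive on $B(0,\mu)$ and zero outside it, for example a truncated normal or Laplace density. If no point of batch $k$ lies in $B(\alpha_k,\mu)$, set all the weights $\gamma_{k,i}$ to zero.

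**Theorem 4.** *Assume (A1) and (A2), and let $0<r\le R$ with $p(r)>0$. Run (5) from $\alpha_0=0$ with $\mu=r/\Gamma$, $b=\sqrt{R^2-r^2}$, $L\ge1/p(r)$ and $0<\varepsilon\le h/(4M^2)$. Put $W=8M^2r^2+N\sigma^2$. Then*
$$\big(\mathbb E|\alpha_k-\theta^*|^2\big)^{1/2}\le r+\Big(R^2e^{-\varepsilon hk/4}+\frac{4\varepsilon W}{h}\Big)^{1/2}. \tag{13}$$
*In particular, for $0<\eta<1$ there is $A'=A'(\kappa,\eta)$ such that $\mathcal E_n(\pi)\le(1+\eta)r$ whenever*
$$n\,p(r)\ge A'\Big(1+\frac{N\sigma^2}{mMr^2}\Big)\log\frac{2R}{r}. \tag{14}$$

*Remark.* Without noise, the sample sizes in (9) and (14) differ by a factor that is independent of $N$ and $\pi$. Noise adds at most a factor $N$.

### B. Proof of Theorem 4

**Lemma 5.** *For all $\alpha,\theta$, the vector $G=\nabla C(\theta)+h(\alpha-\theta)$ satisfies*
$$\langle G,\alpha-\theta^*\rangle\ge\frac h2\Big(|\alpha-\theta^*|^2-\Gamma^2|\alpha-\theta|^2\Big),\qquad |G|\le M\big(|\alpha-\theta^*|+\Gamma|\alpha-\theta|\big). \tag{15}$$

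*Proof.* Let $\bar m=(m+M)/2$, so that $h=\bar m(1-q^2)$. By (8) with $t=\bar m$, the quadratic (7) satisfies $Q(\theta^*)\le0$. Also $Q(\alpha)\ge-q^2|\alpha-\theta|^2$ and $\nabla Q(\alpha)=2G/\bar m$. Expanding $Q$ about $\alpha$ gives
$$0\ge-q^2|\alpha-\theta|^2-\frac2{\bar m}\langle G,\alpha-\theta^*\rangle+(1-q^2)|\alpha-\theta^*|^2.$$
This is the first inequality. By (8) with $t=h$, we have $|G-\nabla C(\alpha)|\le Mq|\alpha-\theta|$. Since $q\le\Gamma$, the second inequality follows. ∎

Write $d=|\alpha-\theta^*|$ and consider the Liapunov function $V(\alpha)=\frac12(d-r)_+^2$. It is half the squared distance to $B(\theta^*,r)$. Its gradient $(1-r/d)_+(\alpha-\theta^*)$ is therefore 1-Lipschitz.

*Step 1. The projection does not increase $V$.* This needs proof, since $\theta^*$ may lie outside $B(0,b)$. If $b=0$, then $r=R$ and $V(0)=0$. Otherwise let $|\alpha|=b$ and $s>0$, so that $\alpha$ is the projection of $(1+s)\alpha$. If $d\le r$, then $V(\alpha)=0$. If $d>r$, then
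$$2\langle\alpha,\alpha-\theta^*\rangle=b^2+d^2-|\theta^*|^2\ge d^2-r^2>0,$$
and so $|(1+s)\alpha-\theta^*|\ge d$.

*Step 2. Drift.* Condition on $\alpha_k=\alpha$ and on the points of batch $k$. Suppose at least one point lies in $B(\alpha,\mu)$. The sum in (5) is then a fixed vector $\bar G$ plus zero mean noise with second moment at most $N\sigma^2$. Since $\Gamma\mu=r$, Lemma 5 gives
$$\langle\bar G,\nabla V(\alpha)\rangle\ge\frac h2\Big(1-\frac rd\Big)_+(d^2-r^2)\ge hV(\alpha),$$
$$|\bar G|^2\le M^2(d+r)^2\le M^2\big(4V(\alpha)+8r^2\big).$$
By Step 1 and the smoothness of $V$, the conditional expectation of $V(\alpha_{k+1})$ is at most
$$(1-\varepsilon h+2\varepsilon^2M^2)V(\alpha)+\tfrac12\varepsilon^2W\le(1-\varepsilon h/2)V(\alpha)+\tfrac12\varepsilon^2W.$$

*Step 3. Iteration.* Since $|\alpha_k|\le b$, the batch meets $B(\alpha_k,\mu)$ with conditional probability at least $1-(1-p(r))^L>1/2$. Otherwise the iterate does not move. Hence
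$$\mathbb EV(\alpha_{k+1})\le(1-\varepsilon h/4)\,\mathbb EV(\alpha_k)+\tfrac12\varepsilon^2W.$$
Now $V(0)\le R^2/2$ and $d\le r+\sqrt{2V}$ give (13). For (14), take $L=\lceil1/p(r)\rceil$, $\varepsilon=\eta^2r^2h/(8W)$ and $k=\lceil4(\varepsilon h)^{-1}\log(2R^2/(\eta r)^2)\rceil$. The algorithm uses $kL$ samples. ∎

*Remark (the uncorrected update).* Let $u=\theta-\theta^*$ and $v=\alpha-\theta^*$. By (8) and the inequality $2q|u||v|\le|u|^2+q^2|v|^2$,
$$\langle\nabla C(\theta),v\rangle\ge\bar m\big(\langle u,v\rangle-q|u||v|\big)\ge\frac{\bar m}2\big((1-q^2)|v|^2-|u-v|^2\big).$$
So (15) holds for $G=\nabla C(\theta)$ with $\Gamma$ replaced by $\Gamma/q\ge1$. Suppose $r/q\le R$, and project onto the ball of radius $\sqrt{R^2-(r/q)^2}$. With the same $\mu$ and $L$, the proof above gives (13) for update (2), with $r/q$ in place of $r$. This justifies claim (ii) of the Introduction.

## V. Exact Limits for Normal Sampling and for the Best Design

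### A. Main Results

We now work in the following regime.

**(A4)** $N\to\infty$ with $m,M,R$ fixed, $n^{1/N}\to\omega\in(1,\infty)$, and $\sigma\le e^{o(N)}$.

For $s>0$, let $\pi_s=\mathbf N(0,s^2I/N)$. For $b\ge0$ and $D>0$, let $t\in(0,1]$ solve $ts^2+t^2b^2=\min\{D^2,s^2+b^2\}$, and define
$$\Lambda_s(b,D)=\tfrac12\big[t-1-\log t+(1-t)^2b^2/s^2\big].$$

**Theorem 6.** *Under (A1), (A2) and (A4),*
$$\mathcal E_n(\pi_s)\to r_s:=\sup\big\{r\in(0,R]:\ \Lambda_s\big(\sqrt{R^2-r^2},\,r/\Gamma\big)>\log\omega\big\}.$$

*Remarks.* (i) Letting $\omega\downarrow1$ shows that $e^{o(N)}$ samples leave an asymptotic error of at least $\min\{R,\,q\sqrt{R^2+s^2}\}$.

(ii) If $s>R/\Gamma$, there is a threshold. As long as $\log\omega\le\Lambda_s(0,R/\Gamma)$, no estimator is asymptotically better in the worst case than ignoring the data and returning $0$.

A *design* is any joint law of $(\theta_1,\dots,\theta_n)$ that does not depend on the cost or the noise. Deterministic point sets are included. Let $\mathcal E_n^*$ be the infimum of the minimax error over all designs.

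**Theorem 7.** *For all $n\ge1$, $\sigma\ge0$ and integers $2\le J<N$,*
$$\mathcal E_n^*\ge\frac{(1-1/J)\,R}{\sqrt{1+\Gamma^{-2}(Jn)^{2/(N-J)}}}, \tag{16}$$
*even if the exact values $C(\theta_k)$ are also observed. Under (A4), $\mathcal E_n^*$ converges to (6). The limit is attained by algorithm (5) with i.i.d. samples from $\pi_s$, where $s^2=R^2(\omega^2-1)/(\Gamma^2+\omega^2)$.*

### B. Proof of Theorem 6

We first show that
$$\frac1N\log\min_{|c|\le b}\pi_s\big(B(c,D)\big)\to-\Lambda_s(b,D). \tag{17}$$
The mass of the ball is a radial log-concave function of $c$. So it is smallest at $c=b\mathbf 1/\sqrt N$, where $\mathbf 1$ is the vector of ones. For this $c$, $|\theta-c|^2$ is the average of $N$ independent copies of $(Z-b)^2$, with $Z\sim\mathbf N(0,s^2)$.

By Cramér's theorem [14, Sec. 2.2], the lower tail exponent of such an average is the relative entropy of the exponential tilt whose mean is the threshold. It is zero if the threshold is at least the original mean. Tilting by $\exp\{-(1-t)(Z-b)^2/(2ts^2)\}$ gives $Z\sim\mathbf N((1-t)b,ts^2)$. Under this law $(Z-b)^2$ has mean $ts^2+t^2b^2$, and the relative entropy is $\Lambda_s(b,D)$. This proves (17).

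Hence $p(r)=e^{-N\Lambda(r)+o(N)}$, where $\Lambda(r)=\Lambda_s(\sqrt{R^2-r^2},r/\Gamma)$. As $r$ increases, $b$ decreases and $t$ increases strictly until it reaches 1. So $\Lambda$ is continuous, is strictly decreasing where it is positive, and tends to infinity as $r\downarrow0$.

If $r<r_s$, then $np(r)\to0$. Theorem 1, with $J$ large and $\eta$ small, gives $\liminf\mathcal E_n(\pi_s)\ge r$. If $r_s<r\le R$, then $np(r)$ grows exponentially, and Theorem 4 gives $\limsup\mathcal E_n(\pi_s)\le r$. If $r_s=R$, the estimate $0$ gives the upper bound. ∎

### C. Proof of Theorem 7

We use the standard device of hiding the perturbation at a random location; see, for example, [7]. Put $\omega_N=(Jn)^{1/(N-J)}$ and $D^2=R^2/(\Gamma^2+\omega_N^2)$. Draw $j$ uniformly from $\{1,\dots,J\}$. Independently, draw $c$ uniformly from the ball of radius $\omega_ND$ in $\mathbb R^{N-J}$. Take the cost $C_j^\circ(x,y-c)$ from (11). Its minimizer $(\Gamma De_j,c)$ has norm at most $R$.

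By comparison of volumes, a given design point satisfies $|y-c|\le D$ with probability at most $\omega_N^{-(N-J)}=1/(Jn)$. So with probability at least $1-1/J$, no design point does. This event is independent of $j$, and on it the data do not depend on $j$. By (12), the average squared error is at least $(1-1/J)^2\Gamma^2D^2$. This proves (16). Taking $J=\lceil\sqrt N\rceil$ gives (6) as a lower limit.

For the upper limit, substituting $t=\omega^{-2}$ shows that
$$\Lambda_s(b,b/\omega)=\log\omega\qquad\text{when } s^2=(1-\omega^{-2})b^2>0. \tag{18}$$
This is the variance of Shannon's Gaussian random codebook. Let $r$ be the value (6) and $b=\sqrt{R^2-r^2}$. Then $r/\Gamma=b/\omega$, and the stated $s$ is the one in (18). Hence $r_s=r$ in Theorem 6. ∎

## VI. Example: Mis-specified Stochastic Gradient

In the model of [1, Sec. V], the algorithm requests a point $\tilde\theta_k$, which may depend on all earlier data. The agent reports $\theta_k=\tilde\theta_k+w_k$ and the noisy gradient $\hat g_k$ there. The $w_k$ are i.i.d. with a known density and are independent of the gradient noise. Define
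$$\bar p(r)=\max_{c\in\mathbb R^N}\ \mathbb P\big(w_1\in B(c,r/\Gamma)\big).$$

**Theorem 8.** *In the mis-specified model, Theorems 1 and 4 hold with $\bar p(r)$ in place of $p(r)$, for every density of $w_1$. The lower bound applies to all adaptive randomized algorithms. If $w_1\sim\pi_s$ and (A4) holds, the minimax error converges to*
$$\min\{R,\ \Gamma s\sqrt t\,\},\qquad\text{where } t\in(0,1)\text{ solves }\ t-1-\log t=2\log\omega.$$

*Proof.* For the lower bound, center the costs of Lemma 3 at the origin. The tube $S$ is covered by at most $H$ balls of radius $r/\Gamma$. So, given the past and the request, $\theta_k\in S$ has probability at most $H\bar p(r)$. Runs under $C_0$ and $C_j$ with the same randomness agree until the first visit to $S$. This gives the first bound in Step 2 of Sec. III-C, and the chain rule for relative entropy gives the second. Step 3 is unchanged.

For the upper bound, let $c$ attain $\bar p(r)$, and form batch $k$ by making $L$ requests at $\alpha_k-c$. Each reported point lies in $B(\alpha_k,\mu)$ with probability $\bar p(r)$. The proof of Theorem 4 then applies.

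For normal perturbations the maximum is attained at $c=0$. The limit follows from (17) with $b=0$, as in Sec. V-B. ∎

In particular, $e^{o(N)}$ adaptive requests cannot bring the asymptotic error below $\min\{R,\Gamma s\}$. This holds although the algorithm sees exactly where each gradient was evaluated. For large $\kappa$, $\Gamma s$ is about $\sqrt\kappa/2$ times the size of the perturbation.

## VII. Example: Costs without Strong Convexity

Let $m=0$ in (A1). The natural criterion is now the excess cost. Let $\Delta_n^*$ be the minimax value of $\mathbb E\,C(\hat\theta)-\min C$, minimized over all designs.

**Theorem 9.** *Under (A4),*
$$\Delta_n^*\to\frac{MR^2}{2\nu^2},\qquad \nu=\frac{1+\sqrt{1+8\omega^2}}2.$$

*Remark.* As $\omega\downarrow1$, the limit becomes Drori's one-query value $MR^2/8$ [9]. The formula for $\nu$ is the last-step recursion of the optimized gradient method of Kim and Fessler [15], with its initial value 1 replaced by $\omega$. The combination of three inequalities below comes from the analysis of that step.

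*Proof.* By scaling, take $M=1$. Note that $\nu(\nu-1)=2\omega^2$.

*Lower bound.* Take $J=\lceil\sqrt N\rceil$ and $\omega_N$ as in Sec. V-C. In (10), choose $a^2=R^2/(4\omega_N^2+\nu)$ and $\lambda=a/\sqrt\nu$, so that $\ell=a\sqrt\nu$. Use the cost $\Phi_j(x,y-c)$, with $j$ uniform and $c$ uniform in the ball of radius $2a\omega_N$. Its minimizer $(\ell e_j,c)$ has norm at most $R$. As before, the data do not depend on $j$ on an event of probability at least $1-1/J$.

Consider any output $(x,y)$. If $|x|\ge\ell+2a$, Lemma 2(b),(d) show that every excess cost is at least $\Phi_0\ge2a^2$. Otherwise, convexity and Lemma 2(c) at $t=0$ give $\Phi_j\ge-\lambda^2/2-\lambda x_j$. In both cases the excess cost, averaged over $j$, is at least
$$a^2-\frac{\lambda^2}2-\frac{\lambda(\ell+2a)}{\sqrt J}\ \longrightarrow\ \frac{R^2}{4\omega^2+\nu}\Big(1-\frac1{2\nu}\Big)=\frac{R^2}{2\nu^2}.$$

*Upper bound.* Fix $\zeta>0$ and $1<\omega_0<\omega$. Let $\nu_0$ correspond to $\omega_0$, and put $\beta=1-1/\nu_0$. A convex cost with 1-Lipschitz gradient satisfies [16, Thm. 2.1.5]
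$$C(z)-C(z')\le\langle\nabla C(z),z-z'\rangle-\tfrac12|\nabla C(z)-\nabla C(z')|^2.$$
Given $\alpha$ and $\theta$, put $g=\nabla C(\theta)$, $u=(1-\beta)\alpha+\beta(\theta-g)$ and $g'=\nabla C(u)$. Apply the inequality to the pairs $(\theta,\theta^*)$, $(u,\theta)$, $(u,\theta^*)$ with weights $\beta,\beta,1-\beta$, and then complete the squares:
$$\begin{aligned}C(u)-C(\theta^*)&\le\beta\langle g,\theta-\theta^*\rangle-\beta|g|^2+(1-\beta)\langle g',\alpha-\theta^*\rangle-\tfrac12|g'|^2\\&\le\beta\langle g,\alpha-\theta^*\rangle+\frac\beta4|\theta-\alpha|^2+\frac{|\alpha-\theta^*|^2}{2\nu_0^2}.\end{aligned}$$
Let $\mu(\alpha)^2=|\alpha|^2/\omega_0^2+\zeta$. We have $\beta/(4\omega_0^2)=1/(2\nu_0^2)$ and $|\alpha|^2+|\alpha-\theta^*|^2=2\langle\alpha,\alpha-\theta^*\rangle+|\theta^*|^2$. So, whenever $|\theta-\alpha|\le\mu(\alpha)$,
$$C(u)-C(\theta^*)\le\big\langle\beta g+\alpha/\nu_0^2,\ \alpha-\theta^*\big\rangle+\frac{R^2}{2\nu_0^2}+\zeta. \tag{19}$$

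Let $\pi$ be the equal mixture of the densities $\pi_s$ with $s^2=(1-\omega_0^{-2})\,l\zeta$, for $1\le l\le\lceil R^2/\zeta\rceil$. For $|\alpha|\le R$, choose $l$ with $(l-1)\zeta\le|\alpha|^2\le l\zeta$. Applying (17) and (18) with $b^2=l\zeta$ gives $\pi(B(\alpha,\mu(\alpha)))\ge\omega_0^{-N}e^{-o(N)}$, uniformly in $\alpha$.

Use $\bar k=\lfloor n/L\rfloor$ batches of size $L=\lceil(\omega\omega_0)^{N/2}\rceil$. Then $\bar k$ grows exponentially in $N$, and a batch misses $B(\alpha,\mu(\alpha))$ with probability $o(1)$, uniformly in $\alpha$. With kernel width $\mu(\alpha_k)$, step $\varepsilon=\bar k^{-1/2}$ and $\alpha_0=0$, define
$$G_k=\beta\sum_i\gamma_{k,i}\hat g_{k,i}+\frac{\alpha_k}{\nu_0^2},\qquad\alpha_{k+1}=\Pi_R[\alpha_k-\varepsilon G_k],$$
$$u_k=(1-\beta)\alpha_k+\beta\sum_i\gamma_{k,i}(\theta_{k,i}-\hat g_{k,i}).$$
If the batch misses the window, set $G_k=u_k=0$. The output is the average $\bar u$ of the $u_k$.

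Let $G_k^0$, $u_k^0$ and $\bar u^0$ be the same expressions with $\hat g_{k,i}$ replaced by $\nabla C(\theta_{k,i})$, along the same iterates $\alpha_k$. They are bounded independently of $N$. The noise in $G_k$ has conditional mean zero. So expanding $|\alpha_{k+1}-\theta^*|^2$ and telescoping gives
$$\frac1{\bar k}\sum_{k<\bar k}\mathbb E\langle G_k^0,\alpha_k-\theta^*\rangle\le\frac{R^2}{2\varepsilon\bar k}+\frac\varepsilon2\big(O(1)+N\sigma^2\big)=o(1).$$
A missed window contributes excess cost $C(0)-C(\theta^*)\le R^2/2$, with probability $o(1)$. Hence (19) and Jensen's inequality give
$$\mathbb E\,C(\bar u^0)-C(\theta^*)\le\frac{R^2}{2\nu_0^2}+\zeta+o(1).$$
Finally, $\mathbb E|\bar u-\bar u^0|^2\le N\sigma^2/\bar k\to0$, so by smoothness the same bound holds for $\bar u$. All these estimates are uniform in $C$. Let $\zeta\downarrow0$ and $\omega_0\uparrow\omega$. ∎

## VIII. Discussion

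For log-concave sampling densities, the accuracy of passive gradient algorithms is governed by the small ball probability (4). One explicit family of Moreau envelopes gives the sharp lower bound in the passive, mis-specified and convex settings. In each setting, a variant of the multi-kernel algorithm of [1] attains the bound.

The constants are exact as $N\to\infty$; Theorems 1 and 4 do not identify the optimal constant in a fixed dimension. The bounds are also worst case, and a cost known to be quadratic, as in the LMS example of [1], can be learned much faster by regression. Finally, (5) uses $m$, $M$ and $R$. Whether the same constants can be attained without knowing them remains open.

## References

[1] V. Krishnamurthy and G. Yin, "Multi-kernel passive stochastic gradient algorithms and transfer learning," arXiv:2008.10020, 2020.

[2] W. Härdle and R. Nixdorf, "Nonparametric sequential estimation of zeros and extrema of regression functions," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

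[3] A. V. Nazin, B. T. Polyak and A. B. Tsybakov, "Passive stochastic approximation," *Autom. Remote Control*, vol. 50, pp. 1563–1569, 1989.

[4] A. V. Nazin, B. T. Polyak and A. B. Tsybakov, "Optimal and robust kernel algorithms for passive stochastic approximation," *IEEE Trans. Inf. Theory*, vol. 38, pp. 1577–1583, 1992.

[5] A. B. Tsybakov, "Locally-polynomial algorithms of passive stochastic approximation," *Probl. Control Inf. Theory*, vol. 19, pp. 181–195, 1990.

[6] A. Akhavan, D. Gogolashvili and A. B. Tsybakov, "Estimating the minimizer and the minimum value of a regression function under passive design," arXiv:2211.16457, 2022.

[7] T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn and A. Gasnikov, "Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions," arXiv:2610.05517, 2026.

[8] E. Balkanski and Y. Singer, "The sample complexity of optimizing a convex function," *Proc. COLT*, PMLR vol. 65, pp. 275–301, 2017.

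[9] Y. Drori, "The exact information-based complexity of smooth convex minimization," arXiv:1606.01424, 2016.

[10] Y. Drori, "Exact oracle complexity for function-value suboptimality under weighted initial conditions," arXiv:2609.33360, 2026.

[11] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," arXiv:2101.09740, 2021.

[12] J.-J. Moreau, "Proximité et dualité dans un espace hilbertien," *Bull. Soc. Math. France*, vol. 93, pp. 273–299, 1965.

[13] A. Prékopa, "On logarithmic concave measures and functions," *Acta Sci. Math. (Szeged)*, vol. 34, pp. 335–343, 1973.

[14] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[15] D. Kim and J. A. Fessler, "Optimized first-order methods for smooth convex minimization," *Math. Program.*, vol. 159, pp. 81–107, 2016.

[16] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
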